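# TIME–MEMORY TRADE-OFFS FOR BOUND PROPAGATION ON MARKOV SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2020, Cheung exhibited an exponentially long run of the bound propagation algorithm of Korovin and Voronkov. In this paper, the *shortest* run is studied, in a model that permits arbitrary heuristics and restarts, stores up to $k$ learned inequalities besides the bounds, and never resolves on a variable while it is fixed. The inputs are the infeasible systems $x\ge b+Px$, where $P$ is an irreducible stochastic $n\times n$ matrix with zero diagonal. It is shown that, without finite variable bounds, the shortest refutation of every such system takes time $2^{\Theta(r/k)}$ up to a polynomial factor, where $r$ is the cycle rank of the digraph of $P$. This gives $2^{\Omega(n/k)}$ for systems with four variables per inequality. When the bounds $0\le x\le 1$ are added and the numbers have $O(n^3)$ bits, the worst case is shown to be $n^{\Theta(\log n/\log(2k\log n))}$, again up to a polynomial factor.

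*Key words.* bound propagation, lemma learning, time–memory trade-off, cycle rank, stopping rule.

## 1. Introduction

In 2011, Korovin and Voronkov [11] carried the main techniques of Boolean satisfiability solvers over to linear inequalities. Their algorithm propagates bounds, fixes variables, and analyses conflicts, and it can keep derived inequalities as lemmas. Cheung [4] later gave a recursive version without lemmas, showed that it can make $2^n-2$ assignments on a system with $n$ variables, and suggested looking for problem classes on which the method does well.

The run in [4] uses particular choices of variables and values on a dense system with no finite bounds. It leaves open whether good heuristics, sparsity, finite bounds, or a modest store of lemmas would make the method efficient.

In this paper, we show that all four together do not guarantee this, in the two senses below, and we determine how many lemmas are needed on a natural class of inputs. We consider runs that store at most $k$ lemmas and, as in [4], do not resolve on a variable while it is fixed. The inputs are *Markov systems*, the infeasible systems $x\ge b+Px$ defined by irreducible Markov chains without loops.

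1. Without finite bounds, the shortest refutation of a Markov system of cycle rank $r$ takes time between $\frac49(3/2)^{r/(2k)}$ and $O(n^42^{r/k})$ (Theorems 4.1 and 4.2). Thus a family of such systems has polynomial-time refutations exactly when $r=O(k\log n)$. For the sparse systems given by cubic expanders, this means $k=\Omega(n/\log n)$.
2. With the bounds $0\le x\le1$ added and numbers of $O(n^3)$ bits, the worst case lies between $n^{\lambda/6-2}$ and $n^{O(\lambda+1)}$, where $\lambda=\log n/\log(2k\log n)$ (Theorems 5.1 and 5.2). The hard systems have $O(k\log n)$ variables per inequality. Thus $n^{\Omega(1)}$ lemmas are necessary and sufficient for polynomial time on this class.

The lower bounds hold for every run in the model, including every run of the algorithm in [4]. The upper bounds construct runs in the model and are not claims about the schedule used in [4].

Trade-offs between time and memory are known for propositional resolution [1] and for clause learning [7], and the complexity of propagation alone over the integers is studied in [3]. We are not aware of an earlier trade-off for bound propagation over the reals.

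Our proofs are closest to work on regular expressions. Elimination in linear systems is related to path expressions [13]. Ehrenfeucht and Zeiger [6] proved that such expressions can be exponentially long, and Gruber and Holzer [10] bounded their length from below using the cycle rank of Eggan [5]. A run differs from an expression because it reuses both its lemmas and everything on its stack. We cut it in the way that Ruzzo [12] cuts a pushdown computation, and show that only $2k$ variables connect the two parts. The upper bounds draw on nested dissection [9] and on the Freidlin–Wentzell hierarchy of metastable sets [8].

## 2. Preliminaries

Logarithms without a subscript are to base 2. The input inequalities are called *rows*. A finite variable bound is a row, and infinite bounds are omitted.

A *run* maintains a stack, called the *trail*, and $k\ge1$ *registers*, all initially empty. A register holds one inequality. A trail entry is either an inequality or a *decision*, which fixes a variable to a value. The rows and the inequalities in the registers and on the trail are *available*.

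A *derivation tree* is a finite tree whose nodes are positive multiples of available inequalities. Each edge pairs a term $\alpha x_v$ at one end with a term $-\alpha x_v$ at the other, where $x_v$ is not fixed. No term is paired twice. The tree *derives* the sum of its nodes, with like terms collected. There are three moves.

- **Fix.** Push a decision on an unfixed variable.
- **Undo.** Remove the top entry of the trail.
- **Derive.** Form a derivation tree. Either overwrite a register with its sum or, if the sum has exactly one unfixed variable, push it on the trail.

An inequality on the trail is therefore a bound together with its justification. The numerical bound is read off by substituting the fixed values. Since the values affect only which moves a solver chooses, we place no condition on them.

Fix and Undo take one unit of time. Derive takes as many units as there are nodes on a longest path of its tree, so the analysis of a conflict is not charged for repeated subtrees. A *refutation* is a run ending with an inequality $0\ge\beta$ where $\beta>0$.

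Algorithm 2 of [4] fits this model with $k=1$ and constant overhead. Its vectors $U_l$, expressed in the original rows, give the inequalities on the trail. A propagation is a star centred at a row, the sum $U_v+U_{-v}$ is a tree with two nodes, and the register holds the certificate being returned. Further registers hold lemmas, which may be used like rows. Backjumps and restarts are sequences of Undo moves.

Let $V$ be a set of $n\ge2$ *states*. Let $P=(p_{vw})$ be an irreducible stochastic matrix on $V$ with zero diagonal and stationary distribution $\pi$. If $\pi^{\mathsf T}b>0$, we call
$$x_v\ \ge\ b_v+\sum_{w}p_{vw}x_w\qquad(v\in V)$$
a *Markov system*. It is infeasible, with Farkas certificate $\pi$. Adding the rows $0\le x_v\le1$ gives a *boxed Markov system*.

Walks are taken in the digraph $G$ whose arcs are the pairs $vw$ with $p_{vw}>0$. We write $H$ for an upper bound on all expected hitting and return times of the chain. If $p$ is the least positive entry of $P$, then $H=np^{-n}$ will do.

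The *cycle rank* $\operatorname{cr}$ of a digraph is the largest cycle rank of its strong components. A single vertex has rank 0, and a larger strongly connected digraph $C$ has rank $1+\min_v\operatorname{cr}(C-v)$. Deleting a vertex lowers the rank by at most one. We identify a set of states with the subgraph it induces.

**Example 2.1.** Up to scaling, the following is a Markov system:
$$2x_1-x_2-x_3\ge1,\qquad 2x_2-x_1-x_3\ge1,\qquad 2x_3-x_1-x_2\ge1.$$
Fix $x_1$ and $x_2$, and push the third row as a bound on $x_3$. With the second row it yields $x_2-x_1\ge1$, which we write in a register. Undo twice and push this inequality. The bound on $x_3$ has been lost, so we propagate again to get $x_3-x_1\ge1$. The first row and the two bounds sum to $0\ge3$.

## 3. Derived inequalities as stopping rules

In this section, we interpret a refutation as a program that follows the Markov chain, and we limit how control can pass between its parts.

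Consider a refutation of time $T$ of a Markov system, boxed or not. An inequality without variables can occur only in a one-node tree. We may therefore assume that only the last move derives one.

Introduce symbols $x_\top=1$ and $x_\bot=0$, regarded as permanently fixed, and write the box rows as $x_\top\ge x_v$ and $x_v\ge x_\bot$. Every row then has the form
$$x_v\ \ge\ g+\sum_wq_wx_w,\tag{1}$$
where $q$ is a probability distribution. We call $v$ the *head*.

We attach to each inequality a rule, which is *called* at its head. The Markov row with head $v$ makes one step of the chain from $v$ and earns the reward $b_v$. The box rows jump from $\top$ to $v$ and from $v$ to $\bot$. Jumps earn nothing and do not count as steps.

Now take a derivation tree whose nodes have the form (1) with $q_v=0$. Each node has one positive term, and each edge uses one such term. Hence exactly one node, the *root*, has an unpaired head. The head of every other node is paired with a term of its parent.

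A *pass* through the tree begins by calling the root. When the call of a node ends at $w$, the pass calls the child paired with that node's term in $x_w$. If there is no such child, the pass ends. The derived inequality takes the head $v$ of the root. Its rule repeats passes until one ends away from $v$, except that a single pass is made if passes end at $v$ with probability one.

**Lemma 3.1.** *Every derived inequality is a positive multiple of (1), where $v$ is its head, $g$ is the expected reward of its rule, and $q$ is the distribution of the point at which the rule ends. The rule has finite expected length, and $q_v=0$ except possibly in the last move.*

*Proof.* We use induction on the moves. Scale the tree so that the root has multiplier 1. The multiplier of each node is then the probability that a pass calls it. So the sum has the form (1), with $g$ and $q$ describing one pass. If $q_v=1$, the sum has no variables and the move is the last. Otherwise, collecting the terms in $x_v$ and dividing by $1-q_v$ gives the reward and the distribution for repeated passes. □

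We call the rule of the last move the *final rule*. There are two possibilities:

(A) It starts at some $v\in V$ and ends at $v$ with probability one.

(B) It starts at $\top$, ends at $\bot$, and has expected reward greater than 1.

In an execution of the final rule, each step is made by a row that is a node in the tree of some Derive move. We *label* the step with that move. A set $S$ of Derive moves *carries* a walk if the walk occurs as a segment of some possible execution with all its labels in $S$. Segments of a carried walk are carried.

In case (A), the set of all Derive moves carries every walk that avoids $v$. To see this, prefix the walk with a shortest path from $v$. The chain follows the result with positive probability, and the final rule, which makes at least one step, cannot stop on it.

**Lemma 3.2.** *Let $S$ be a set of Derive moves.*

(a) *If $|S|\le1$, there is a state $z$ such that every walk carried by $S$ and avoiding $z$ has at most $T$ steps.*

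(b) *If $|S|\ge2$, there are a partition $S=S'\cup S''$ with $|S'|,|S''|\le\frac23|S|$ and a set $X$ of at most $2k$ states with the following property. Suppose that a walk carried by $S$ avoids $X$ and contains non-overlapping segments $\omega_1,\omega_2,\omega_3$ in this order. Then $S''$ carries $\omega_1$, or $S'$ carries $\omega_2$, or $S''$ carries $\omega_3$.*

*Proof.* (a) The empty set carries no step. If $S$ has one move, every pass through its tree starts at its head. A carried walk avoiding the head lies within one pass, which calls at most $T$ nodes. If the head is $\top$, any $z$ will do.

(b) Append Undo moves to empty the trail. Call an interval of moves *balanced* if it ends with the trail it started with and never removes an entry of that trail. The whole run is balanced.

Take a shortest balanced interval containing more than $\frac23|S|$ members of $S$. It contains at least two of them. It is either a concatenation of two shorter balanced intervals, or a shorter balanced interval enclosed by a push and the matching Undo. In both cases a shorter balanced interval $I$ contains at least half of those members. Thus
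$$\tfrac13|S|<|S\cap I|\le\tfrac23|S|.$$
Put $S'=S\cap I$ and $S''=S\setminus I$. Let $X$ consist of the heads of the inequalities in the registers at the start and at the end of $I$. Let $\Gamma$ be the trail at the start of $I$.

If the conclusion fails, some execution has steps $e,f,e'$ in this order, with $e,e'$ labelled in $I$ and $f$ labelled outside $I$, and it avoids $X$ between $e$ and $e'$. We show that this is impossible.

An *$I$-call* is a call of an inequality derived in $I$ that is not nested in another such call. That inequality is the final one or is used by a move after $I$. As $I$ is balanced, it is in a register at the end of $I$. Every $I$-call therefore begins in $X$. So $e$ and $e'$ lie in the same $I$-call, say with head $v\in X$.

Nested calls belong to earlier and earlier moves. Hence $f$ lies in a call of an inequality $J$ that was derived before $I$ and is a node in a tree formed during $I$. This call lies entirely between $e$ and $e'$. If $J$ was in a register at the start of $I$, the call begins in $X$, a contradiction. So $J$ belongs to $\Gamma$. All but one of its variables are then fixed throughout $I$, and its call begins or ends at a point $z$ that is fixed throughout $I$.

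No tree formed during $I$ pairs a term in $x_z$. If a node of such a tree has head $z$, it is the root, and the derived inequality also has head $z$. So if the call of $J$ begins at $z$, passing outwards through the enclosing calls gives $z=v$.

If the call of $J$ ends at $z$, the enclosing pass ends there too. The enclosing rule then either ends at $z$ or has head $z$, and the same applies to each further enclosing call. The $I$-call cannot end yet, because it contains $e'$. So one of these calls has head $z$, and $z=v$ as before.

In both cases the execution meets $X$ between $e$ and $e'$. □

## 4. Systems without finite bounds

In this section, we determine the time of the shortest refutation of each Markov system, up to a constant in the exponent and a polynomial factor.

**Theorem 4.1.** *Every refutation with $k$ registers of a Markov system with $\operatorname{cr}(G)=r$ takes time at least $\frac49(3/2)^{r/(2k)}$.*

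*Proof.* We claim that if $S$ carries all walks in a strongly connected set $C$ with $\operatorname{cr}(C)\ge2kd+2$, then $|S|>(3/2)^d$.

For every $z$, the digraph $C-z$ has a cycle and hence arbitrarily long walks. Lemma 3.2(a) gives $|S|\ge2$, which settles $d=0$.

For $d\ge1$, apply Lemma 3.2(b). Some strong component $C'$ of $C-X$ has rank at least $2k(d-1)+2$. Suppose that $S'$ fails to carry a walk $\alpha$ in $C'$ and $S''$ fails to carry a walk $\beta$ in $C'$. A walk in $C'$ containing $\beta,\alpha,\beta$ in turn then contradicts the lemma. So $S'$ or $S''$ carries all walks in $C'$, and the claim follows by induction.

Only case (A) can occur, and $G-v$ has a strong component of rank at least $r-1$. For $r\ge3$ we obtain
$$T>(3/2)^{\lfloor(r-3)/(2k)\rfloor}\ge(3/2)^{r/(2k)-2}.$$
For $r<3$ the bound is trivial. □

The theorem also covers the symbolic bounds $\pm M$ of the extended mode in [4]. With $x_\top=M$ and $x_\bot=-M$, the inequality $x_\top\ge g+x_\bot$ is never false, so again only case (A) occurs.

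For the upper bounds, we charge each Undo to the move that pushed the entry. The *current bound* of a variable is its topmost lower bound on the trail. A run on a boxed system starts by pushing all rows $x_v\ge0$.

Let $U\subsetneq V$. A *routine for $U$* is a sequence of moves that applies when no state of $U$ is fixed and every successor of $U$ outside $U$ is fixed or has a current bound. It may overwrite the registers. It preserves the earlier trail, leaves no new decision, and leaves a new current bound for each $u\in U$.

The rule of this bound must have the following form. It follows the chain from $u$ until it leaves $U$, or stops earlier, which we call a *failure*. If the state reached is unfixed, it continues with the bound that state had before the routine. The *error* of the routine is the largest probability of failure. For systems without a box we use only routines of error zero.

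**Lemma 4.1.** *Let $B\subseteq U\subsetneq V$. If $U\setminus B$ has a routine with time $t$ and error $\delta$, then $U$ has one with time at most $2^{\lceil|B|/k\rceil}(t+cn^2)$ and error at most $H\delta$, where $c$ is an absolute constant.*

*Proof.* First let $|B|\le k$. Assign a register $R_v$ to each $v\in B$ and use Algorithm 1.

**Algorithm 1: Elimination of a block**

```
1  fix the variables of B
2  run the routine for U \ B
3  for v in B: write in R_v the row with head v, with every
       unfixed variable cancelled by its current bound
4  undo lines 1 and 2
5  for v in B: use R_v to cancel x_v from every other R_w, w in B
6  for v in B: push R_v
7  run the routine for U \ B again
```

After line 3, a pass of $R_v$ makes one step and, if it lands in $U\setminus B$, applies the inner routine's rule. It ends on reaching $B$. After a failure or an exit from $U$, it ends at $\bot$ or at a variable fixed before line 1.

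The chain can leave $U$ without returning to $v$, so no head vanishes in line 3 or 5. Line 5 is Gauss–Jordan elimination. It leaves $x_v$ as the only unfixed variable of $R_v$, so line 6 is legal.

The resulting rules make single steps from states of $B$ and apply the inner rule from states of $U\setminus B$, until they leave $U$ or the inner rule fails. The time is at most $2t+cn^2$.

For larger $B$, repeat the construction with blocks of at most $k$ states. This gives the time bound and preserves the description of the rules. The inner rule is applied at distinct times before the chain leaves $U$, hence at most $H$ times in expectation. The error is therefore at most $H\delta$. □

**Theorem 4.2.** *Every Markov system with $\operatorname{cr}(G)=r$ has a refutation with $k$ registers and time $O(n^42^{r/k})$.*

*Proof.* A routine for a single state is one propagation. A routine for any proper subset of $V$ is obtained by running routines for its strong components, successors first. We show by induction that a strongly connected $C\subsetneq V$ with $|C|>1$ has a routine of error zero and time
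$$t(C)\le c'n^2|C|^22^{\operatorname{cr}(C)/k}.$$

Delete a vertex that lowers the rank of $C$, and pass to a largest remaining strong component. Repeat until $k$ vertices have been deleted or that component is a single state. Let $B$ be the deleted set.

Each strong component $C'$ of $C-B$ with $|C'|>1$ has $\operatorname{cr}(C')\le\operatorname{cr}(C)$. It also satisfies $|C'|\le|C|/2$ or $\operatorname{cr}(C')\le\operatorname{cr}(C)-k$. Either way,
$$2|C'|^22^{\operatorname{cr}(C')/k}\le|C'|\,|C|\,2^{\operatorname{cr}(C)/k}.$$
Lemma 4.1 gives $t(C)\le2\sum_{C'}t(C')+c'n^2$ for a suitable constant $c'$. Since $\sum|C'|<|C|$, the induction is complete.

Finally, fix a state $v$ with $\operatorname{cr}(G-v)<r$ and run the routine for $V\setminus\{v\}$. Cancel the unfixed variables of row $v$ with their current bounds. Only $x_v$ can remain, and the coefficients sum to zero, so the result has no variables. Its multipliers are then a positive multiple of $\pi$, and it is a contradiction. □

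**Corollary 4.1.** *Fix $\eta>0$. Let $G$ be a cubic graph on $n$ vertices in which at least $\eta|Y|$ edges leave every set $Y$ of at most $n/2$ vertices. Every refutation with $k$ registers of*
$$3x_v-\sum_{w\sim v}x_w\ge1\qquad(v\in V)$$
*takes time $2^{\Omega(n/k)}$. A family of such systems has polynomial-time refutations if and only if $k=\Omega(n/\log n)$.*

*Proof.* After a set $X$ is deleted, the components of size at most $n/2$ have at most $3|X|/\eta$ vertices in total. So a component of size greater than $n/2$ remains whenever $|X|<\eta n/(\eta+3)$. Repeatedly deleting a vertex that lowers the rank of this component shows that $\operatorname{cr}(G)\ge\eta n/(\eta+3)$. Now apply Theorems 4.1 and 4.2. □

Bollobás [2] proved that, for some fixed $\eta>0$, a random cubic graph has this expansion with probability tending to one. Note that the sum of the rows is already a contradiction.

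## 5. Systems with finite bounds

In this section, we turn to boxed systems. Here a solver can succeed by following the chain for long enough, so the cycle rank no longer decides the matter. Throughout, put
$$\lambda=\frac{\log n}{\log(2k\log n)}.$$

We first construct hard systems, assuming $\lambda>12$. Set
$$j=\lceil\log_3n\rceil,\quad a=2kj+3,\quad h=\lfloor\log_an\rfloor-1,\quad \ell_i=2\cdot3^i-1,\quad\ell=\ell_j,\quad\varepsilon=a^{-3\ell}.$$
Then $n\le\ell<6n$. Also $a\le(2k\log n)^2$, so $\log_an\ge\lambda/2$ and $h\ge5$.

The states are the nodes of the complete $a$-ary tree of height $h$, of which there are at most $n$. Each node other than the root has $a$ *peers*, namely its parent and its siblings. The transitions are as follows, with all choices uniform.

- The root moves to a child.
- A leaf moves to a peer.
- Any other node moves to a peer with probability $\varepsilon$, and to a child otherwise.

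Take $H=n(a/\varepsilon)^n$ and $b_v=1/(5a^\ell H)$ for all $v$. All numbers have $O(n^2\log n)$ bits. Consider a refutation of time $T$ of the resulting boxed system.

An *excursion* at $v$ is the random walk that moves from $v$ to a uniformly chosen child and continues until it returns to $v$. A *visit* to a non-root node $u$ is the random walk from $u$ up to, but excluding, the first step from $u$ to a peer. A visit stays in the subtree of $u$. If $u$ is not a leaf, a visit consists of $m$ independent excursions with probability $\varepsilon(1-\varepsilon)^m$.

A *pattern* at $v$ is a sequence $\gamma=u_1\cdots u_m$ of children of $v$ in which consecutive entries differ. Let $W(\gamma)$ consist of independent visits to $u_1,\dots,u_m$, joined by the arcs $u_iu_{i+1}$. A set $S$ of Derive moves *masters* a non-leaf node $v$ if it carries $W(\gamma)$ with probability at least $\frac12$ for every pattern $\gamma$ at $v$ of length at most $\ell$.

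**Lemma 5.1.** (a) *Let $v$ be neither the root nor a leaf. If $S$ carries a visit to $v$ with probability at least $a^{-\ell}$, then $S$ masters $v$.*

(b) *The set of all Derive moves masters a child of the root.*

*Proof.* An excursion at $v$ begins with the visits of a given pattern $\gamma$ of length $m$ with probability $a^{-m}$. Conditioned on this, that part is distributed as $W(\gamma)$. Hence, if $S$ does not master $v$, an excursion contains a segment not carried by $S$ with probability at least $\rho=a^{-\ell}/2$.

A visit is then carried with probability at most
$$\sum_{m\ge0}\varepsilon(1-\rho)^m=2a^{-2\ell}<a^{-\ell}.$$
This proves (a).

For (b) in case (A), take a child of the root whose subtree avoids the head of the final rule. All walks in that subtree are carried.

In case (B), suppose that a child $u$ of the root is not mastered. Cut the trajectory of the chain each time it is at $u$. After the initial piece, the pieces are independent and identically distributed, with expected length at most $H$. Each contains an uncarried segment with probability at least $(1-\varepsilon)\rho\ge a^{-\ell}/4$. The final rule must have stopped by the end of the first such piece. By Wald's identity, it makes at most $H+4a^\ell H$ steps in expectation. Its expected reward is then at most 1, contrary to (B). □

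**Lemma 5.2.** *Suppose that $T+1<a^{2\ell}$ and that $S$ masters a node $v$ of height at least 2. Then a nonempty set of at most $(2/3)^j|S|$ moves masters a child of $v$.*

*Proof.* For $i=j,j-1,\dots,0$, we construct a set $S_i$ of at most $(2/3)^{j-i}|S|$ moves and a set $K_i$ of at least $2ki+3$ children of $v$ such that
$$\Pr[S_i\text{ carries }W(\gamma)]\ \ge\ \tfrac12\,3^{i-j}\tag{2}$$
for all patterns $\gamma$ over $K_i$ of length at most $\ell_i$. We start with $S_j=S$ and all the children. The right side of (2) is always at least $1/(\ell+1)\ge a^{-\ell}$.

Condition (2) forces $|S_i|\ge2$. Otherwise, take $z$ from Lemma 3.2(a) and a child $u\in K_i$ whose subtree avoids $z$. A visit to $u$ is carried only if it has at most $T$ steps. This has probability at most $(T+1)\varepsilon<a^{-\ell}$.

For $i\ge1$, apply Lemma 3.2(b) to $S_i$. Let $K_{i-1}$ consist of the members of $K_i$ whose subtrees avoid $X$. We claim that $S'$ or $S''$ can serve as $S_{i-1}$.

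If not, (2) with index $i-1$ fails for $S'$ and some pattern $\alpha$, and for $S''$ and some pattern $\beta$. Since $|K_{i-1}|\ge3$, there are $u,u'\in K_{i-1}$ for which $\gamma=\beta u\alpha u'\beta$ is a pattern. Its length is at most $3\ell_{i-1}+2=\ell_i$, and $W(\gamma)$ avoids $X$. By Lemma 3.2(b) and the union bound, $S_i$ carries $W(\gamma)$ with probability less than $3\cdot\frac12\,3^{i-1-j}$. This contradicts (2).

Finally, $S_0$ masters each member of $K_0$ by Lemma 5.1(a). □

**Theorem 5.1.** *For all $n\ge2$ and $k\ge1$, there is a boxed Markov system with at most $n$ variables, $O(k\log n)$ variables per row, and numbers of $O(n^2\log n)$ bits, such that every refutation with $k$ registers takes time at least $n^{\lambda/6-2}$.*

*Proof.* The bound is trivial if $\lambda\le12$. Otherwise use the system above. If $T+1\ge a^{2\ell}\ge5^{2n}$, we are done. If not, start from Lemma 5.1(b) and apply Lemma 5.2 at heights $h-1,\dots,2$. This gives $T\ge(3/2)^{j(h-2)}$. Since $(3/2)^j\ge n^{1/3}$ and $h-2\ge\lambda/2-4$, the result follows. □

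For the matching upper bound, we delete a few states so that the others fall into small groups between which the chain seldom moves.

For $W\subsetneq V$ and $u,w\in W$, let $f_W(u,w)$ be the probability that the chain started at $u$ reaches $w$ before leaving $W$. Join $u$ and $w$ if both $f_W(u,w)$ and $f_W(w,u)$ exceed $1-1/(2n)$. The connected components of the resulting graph are the *clusters* of $W$. A *sojourn* is a maximal stretch of time spent in one cluster.

**Lemma 5.3.** (a) *For every positive integer $i$ and every starting state in $W$, the chain has more than $4n^3i$ sojourns before leaving $W$ with probability at most $2^{-i}$.*

(b) *For every $U\subsetneq V$ and integer $s\ge2$, there is a set $B\subseteq U$ of size $O(s^2)$ such that all clusters of $U\setminus B$ have at most $|U|/s$ states.*

*Proof.* (a) Let $uw$ be an arc between different clusters. After one traversal, the chain traverses it again before leaving $W$ with probability at most $f_W(w,u)f_W(u,w)\le1-1/(2n)$. So the arc is traversed at most $2n$ times in expectation, and the expected number of sojourns is at most $2n^3$. Markov's inequality gives the case $i=1$, and the strong Markov property gives the rest.

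(b) We have $f_W(u,z)\ge f_W(u,w)f_W(w,z)$. Hence $f_W>(1-1/(2n))^n\ge\frac12$ within a cluster. Deleting states from $W$ cannot increase $f_W$, so it only refines the clusters.

Let $Q$ be a cluster of size $m$. Among any three states of $Q$, at most one has the property that the other two share a cluster after its deletion. Indeed, if both $v$ and $w$ had this property in $\{u,v,w\}$, the chain from $u$ would reach $w$ before $v$, and also $v$ before $w$, each with probability greater than $\frac12$.

By averaging, some $v\in Q$ leaves at most $\binom m3/m$ pairs of $Q$ in common clusters when it is deleted. A remaining cluster of size $m'$ inside $Q$ then satisfies $m'(m'-1)\le(m-1)(m-2)/3$, which implies $m'\le2m/3$.

Starting from $W=U$, delete such a state from every cluster larger than $|U|/s$. There are fewer than $s$ such clusters. After $\lceil\log_{3/2}s\rceil$ rounds none remains. □

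**Theorem 5.2.** *Every boxed Markov system with $n$ variables and rational numbers of at most $L$ bits has a refutation with $k$ registers and time $(nL)^{O(\lambda+1)}$.*

*Proof.* Put $s=\lceil\sqrt{2k\log n}\,\rceil$ and $R=4n^3i$, where $i$ is chosen below. We build a routine for each $U\subsetneq V$ recursively. The empty set needs no moves.

Take $B$ from Lemma 5.3(b), so that $|B|=O(k\log n)$, and let $W=U\setminus B$. Suppose that the routines for the clusters of $W$ have error at most $\delta$. The routine for $W$ consists of $R$ rounds, each running the routines of all clusters in a fixed order.

The rule of a resulting bound starts with a bound from round $R$. On entering another cluster, it passes to a bound from the same or the preceding round. Unless a cluster rule fails, it therefore follows the chain through $R$ sojourns or until it leaves $W$. By Lemma 5.3(a), the error is at most $2^{-i}+R\delta$.

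Lemma 4.1 now gives a routine for $U$ with error at most $H(2^{-i}+R\delta)$. Its time factor $2^{\lceil|B|/k\rceil}$ is $n^{O(1)}$. The recursion has depth $d\le\log_sn+1\le2\lambda+1$. Every proper subset of $V$ thus has a routine with time $(nR)^{O(d)}$ and error at most
$$\delta^*=(2HR)^d\,2^{-i}.$$

Fix any state $v$ and run the routine for $V\setminus\{v\}$. Cancel the unfixed variables of row $v$ with their current bounds, and write the result in a register. A pass through this tree follows the chain back to $v$, except that it jumps to $\bot$ with some probability $q\le\delta^*$.

A complete return to $v$ has expected reward $g_0=\pi^{\mathsf T}b/\pi_v>0$. So the result is $qx_v\ge g$, where
$$g\ \ge\ g_0-\delta^*H\|b\|_\infty.$$
By Cramer's rule, $g_0\ge2^{-(nL)^{O(1)}}$. Also $\log H=O(nL)$. We can therefore choose $i=(nL)^{O(1)}$ so that $\delta^*(1+H\|b\|_\infty)<g_0$, which gives $g>q$.

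If $q=0$, the result is a contradiction. Otherwise, empty the trail and combine it with $x_v\le1$. □

## 6. Final remarks

Finite bounds and lemmas help in different ways. With a constant number of registers, adding a box lowers the worst case for Markov systems with $O(n^3)$-bit numbers from $2^{\Theta(n)}$ to $n^{\Theta(\log n/\log\log n)}$, whereas the symbolic bounds $\pm M$ leave it exponential. To reach polynomial time, $\Theta(n/\log n)$ registers are needed without the box, and any fixed positive power of $n$ is enough with it.

Our lower bounds use the assumption that a fixed variable is not resolved on, which enters through Lemma 3.2(b). Learning schemes that do resolve on such variables are not covered. We also do not know the best constant in the exponent of Theorem 4.1, or whether systems with finite bounds, numbers of polynomial length, and arbitrary signs can require exponential time in this model.
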